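\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mb}{\overline M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Global Analysis of Block Coordinate Descent\\ for Finite-Sample Gaussian Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block coordinate descent (BCD) on the biconvex formulation of Gaussian phase retrieval is known to converge linearly on the expected objective, near the signal, and for a large penalty. We remove all three restrictions. With $m\ge Cn\log n$ measurements, reused at every iteration, and any fixed positive penalty, BCD recovers the signal from almost every starting point, at a dimension-free linear rate that we identify. The order $n\log n$ is necessary for such a rate, but $m\ge Cn$ suffices if the $n$ largest measurements are discarded beforehand. From a Gaussian starting point of the same scale as the signal, the linear phase begins within $O(\log n)$ iterations once $m\ge Cn\log^2n\log\log n$. We also prove finite-sample local linear convergence of the ADMM from which BCD is derived.
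\end{abstract}

\section{Introduction}

Phase retrieval asks for a vector $x\in\R^n$, up to sign, given the magnitudes $y_k=|a_k^Tx|$, $k=1,\dots,m$. We take the $a_k$ to be independent standard Gaussian vectors. Barmherzig and Sun~\cite{BS} split the variable in the quartic least-squares loss and applied the Alternating Direction Method of Multipliers (ADMM) to the resulting biconvex problem. Freezing the dual variable at zero leaves a block coordinate descent (BCD) algorithm. Their main theorem states that BCD converges linearly on the \emph{expected} objective, if it starts within $\|x\|/8$ of $x$ and the penalty is at least $\frac{27}8\|x\|^2$. Their contraction factor per sweep is at best $0.977$. The finite-sample objective and ADMM itself were left open.

For the same penalized objective, Cai, Liu and Wang~\cite{CLW} proved that alternating gradient steps converge to a critical point. General theory gives convergence of nonconvex ADMM to critical points~\cite{WYZ} and saddle avoidance for alternating minimization under a rank condition~\cite{LZT}. We know of no finite-sample recovery guarantee for either algorithm of~\cite{BS}.

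More is known about the unsplit loss. Its landscape is benign for $m\gtrsim n\log n$~\cite{SQW,CHLW,McR}, and local convexity fails below that order~\cite{LWW}. With $m\gtrsim n\log n$, gradient descent contracts by a factor $1-c/n$ on a ball around $x$~\cite{CLS}, and by $1-c/\log n$ from the spectral initialization~\cite{MWCC}. From a Gaussian starting point it converges in logarithmic time when $m\gtrsim n\log^{13}m$~\cite{CCFM}. Linear sample sizes are known for other losses and algorithms~\cite{CC,Wal}, including truncated gradient descent from a small random point~\cite{KJW} and randomly initialized message passing~\cite{CSX}. Randomly initialized alternating least squares has been analyzed in different sensing models, with dense Gaussian matrices~\cite{LS} or with fresh samples at each step~\cite{CLP}.

In this work we analyze BCD on the actual data. Theorem~\ref{thm:main} gives a dimension-free rate, for every penalty, from every starting point outside a thin cone around $x^\perp$ and from almost every point inside it. With the best penalty the factor per sweep approaches $7-4\sqrt3\approx0.072$. Proposition~\ref{prop:sharp} shows that the rate is exact and that its sample requirement has the right order. Theorem~\ref{thm:random} treats Gaussian starting points with $\log^2n\log\log n$ in place of the factor $\log^{13}m$ of~\cite{CCFM}, and Theorem~\ref{thm:admm} treats ADMM.\footnote{We compare iteration counts and sample sizes. A BCD step solves an $n\times n$ linear system and costs more than a gradient step.} The main obstacle is that the block Hessians do not concentrate uniformly. We show that exact block minimization needs only a lower bound on them, together with an upper bound along a single reference trajectory.

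\section{The biconvex formulation and the two algorithms}

Let $m\ge n\ge2$. For $\K\subseteq\{1,\dots,m\}$ and $\rho>0$, put
\[
f(z,w)\doteq\frac1{4m}\sum_{k\in\K}\big(y_k^2-a_k^Tz\,a_k^Tw\big)^2,\qquad g(z,w)\doteq f(z,w)+\frac\rho2\|z-w\|^2 .
\]
With \emph{full data}, as in~\cite{BS}, $\K$ contains every index. With \emph{trimmed data}, $\K$ omits the $n$ largest $y_k$, ties being broken arbitrarily. This is in the spirit of the truncation in~\cite{CC}, but is done only once.

With $\mathcal L(z,w,\lambda)\doteq g(z,w)+\ip\lambda{z-w}$, the ADMM iteration is
\begin{equation}\label{eq:admm}
\begin{split}
z^{(j+1)}&=\arg\min_z\mathcal L(z,w^{(j)},\lambda^{(j)}),\\
w^{(j+1)}&=\arg\min_w\mathcal L(z^{(j+1)},w,\lambda^{(j)}),\\
\lambda^{(j+1)}&=\lambda^{(j)}+\rho\,(z^{(j+1)}-w^{(j+1)}).
\end{split}
\end{equation}
BCD consists of the first two updates with $\lambda\equiv0$.

Set $\tau\doteq2\rho/\|x\|^2$. By rescaling we assume $\|x\|=1$ throughout. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\tau$ and may change from line to line. A scalar added to a matrix stands for a multiple of $I$. We write $\Pi=I-xx^T$, and to \emph{test} a vector equation with $v$ means to take its inner product with $v$. Define
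\[
M(p,q)\doteq\frac1m\sum_{k\in\K}(a_k^Tp)(a_k^Tq)\,a_ka_k^T,\qquad M(p)\doteq M(p,p).
\]
Then $2\nabla_zf(z,w)=M(w)z-M(x)w$. Since $g$ is symmetric, both BCD updates apply the same odd map:
\begin{equation}\label{eq:T}
w_{t+1}=T(w_t),\qquad T(w)\doteq(M(w)+\tau)^{-1}(M(x)+\tau)\,w .
\end{equation}
The $j$th sweep produces $(z^{(j)},w^{(j)})=(w_{2j-1},w_{2j})$.

\section{A one-sided reduction to the expected objective}

The expected objective corresponds to $\Mb(p,q)\doteq\ip pqI+pq^T+qp^T$. Let $E(p,q)\doteq M(p,q)-\Mb(p,q)$, and abbreviate $\Mb(p)$ and $E(p)$ as above. At $w=x+a_1/(8\|a_1\|)$, the first summand of $M(w)$ alone has norm of order $n^2/m$. So $E(w)$ is not uniformly small near $x$ when $m\ll n^2$.

Sums of squares do obey uniform \emph{lower} bounds, a principle used in~\cite{Oli} and, for phase retrieval, in~\cite{CLS,SQW,McR}. Given $\eps\in(0,1]$, call a vector $p$ \emph{regular} if $E(p)\preceq\eps\|p\|^2I$. We say that $H(\eps)$ holds if $x$ is regular and, for all $p,q,u,v\in\R^n$,
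\begin{equation}\label{eq:LI}
\frac1m\sum_{k\in\K}(a_k^Tp\,a_k^Tq+a_k^Tu\,a_k^Tv)^2\ge\E(a^Tp\,a^Tq+a^Tu\,a^Tv)^2-\eps\big(\|p\|^2\|q\|^2+\|u\|^2\|v\|^2\big),
\end{equation}
where $a\sim N(0,I)$. The form $D(p,q,u,v)\doteq u^TE(p,q)v$ is symmetric in all four arguments. Put
\[
S(p,q)\doteq D(p,q,p,q)+\eps\|p\|^2\|q\|^2 .
\]
The first lemma lets us pair any vector with a regular one at small cost. Proofs of all lemmas are in the appendix.

\begin{lemma}\label{lem:cs}
Under~\eqref{eq:LI}, $S\ge0$ and $|D(p,q,u,v)|\le\sqrt{S(p,q)S(u,v)}$. If $p$ is regular, then $\|E(p)\|\le\eps\|p\|^2$ and $S(p,v)\le2\eps\|p\|^2\|v\|^2$ for every $v$. If $p$ and $q$ are regular, then $\|E(p,q)\|\le2\eps\|p\|\|q\|$.
\end{lemma}

The next two lemmas verify $H(\eps)$, with absolute constants. Let
\[
L\doteq\log(em/n),\qquad\beta\doteq nL/m,\qquad\Omega(p)\doteq\{k:(a_k^Tp)^2>16L\|p\|^2\}.
\]
We will use the elementary bounds $\beta\le1$ and $\beta L\le C\sqrt\beta$.

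\begin{lemma}\label{lem:unif}
With probability at least $1-Ce^{-n}$, the following hold for all $p$ and all $\K$ with $|\K|\ge m-n$.
\begin{enumerate}
\item[(a)] $\sum_{k\in\Omega}a_ka_k^T\preceq16nL\,I$ whenever $|\Omega|\le n$. In particular, $|\Omega(p)|<n$.
\item[(b)] Inequality~\eqref{eq:LI} holds with $\eps=C\sqrt\beta$.
\item[(c)] $\frac1m\sum_{k\notin\Omega(p)}(a_k^Tp)^2a_ka_k^T\preceq\Mb(p)+C\sqrt\beta\,\|p\|^2I$.
\item[(d)] $E(p)\preceq C\big(\sqrt\beta\,\|p\|^2+\beta\max_k(a_k^Tp)^2\big)I$, and $\|M(p)\|\le Cn\|p\|^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:H}
For full data and fixed $x$, $H(\eps)$ holds with $\eps=C(\sqrt\beta+n\log m/m)$, with probability at least $1-C/n$. For trimmed data, on the event of Lemma~\ref{lem:unif}, it holds with $\eps=C\sqrt\beta$ for all unit $x$ simultaneously.
\end{lemma}

Thus $\eps$ can be made smaller than any given constant by taking $m/(n\log n)$, respectively $m/n$, above a large enough constant.

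\section{Global Linear Convergence}

The three lemmas below are deterministic. Each assumes $H(\eps)$, with $\eps$ below a sufficiently small constant depending on $\tau$. Let $\theta(w)$ be the angle between $w$ and $x$. The first lemma says that this angle contracts on nearly a whole half-space.

\begin{lemma}\label{lem:angle}
We have $\|T(w)\|\le C$ for all $w$. There is a constant $C_\star$ such that $T$ maps the cone $\mathcal C\doteq\{w\ne0:\cos\theta(w)\ge C_\star\sqrt\eps\}$ into itself. For $w\in\mathcal C$, $z=T(w)$ and $\alpha=\ip wx$,
\begin{equation}\label{eq:angle}
\tan\theta(z)\le(1-c)\tan\theta(w)+C\sqrt\eps,\qquad\ip zx\ge\frac{\alpha}{2(\|w\|^2+\tau)} .
\end{equation}
If in addition $\max\{\tan\theta(w),\sqrt\eps\}\le\eta\le1$, then
\begin{equation}\label{eq:radial}
\ip zx=(1+O(\eta))\,\frac{(3+\tau)\alpha}{3\alpha^2+\tau}.
\end{equation}
\end{lemma}

The second lemma compares an exact step $w\mapsto z$ with an approximate step $p\mapsto q$. Neither $w$ nor $z$ has to be regular. Put
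\[
R\doteq2+\frac{1+\tau}{\sqrt\tau},\qquad J(p,q)\doteq(\Mb(p)+\tau)^{-1}\big(\Mb(x)+\tau-2\Mb(p,q)\big).
\]

\begin{lemma}\label{lem:stab}
Let $P\in\{I,\Pi\}$, and let $p,q,w,z$ lie in the range of $P$. Suppose that $p\ne0$ is regular, $\|p\|,\|q\|\le R$, $\|w-p\|\le1$, and $P(M(w)+\tau)z=P(M(x)+\tau)w$. Set
\begin{gather*}
h=w-p,\qquad e=z-q,\qquad\xi=P\big[(M(x)+\tau)p-(M(p)+\tau)q\big],\\
\delta=\|\xi\|+(\eps+\|h\|)\|h\|.
\end{gather*}
\begin{enumerate}
\item[(a)] $\|e\|\le C(1+\|M(q)\|^{1/2})\|h\|+C\|\xi\|$.
\item[(b)] If $q$ is regular, then $\|e\|^2\le\|J(p,q)h\|^2+C\delta(\|h\|+\delta)$.
\item[(c)] If $q$ is regular and $P=I$, then $|\ip x{e-J(p,q)h}|\le C(\delta+\sqrt\eps\,\|h\|)$.
\end{enumerate}
\end{lemma}

The third lemma deals with the remaining starting points. Its proof follows the saddle-avoidance approach of~\cite{Lee,LZT}.

\begin{lemma}\label{lem:null}
The set of $w_0$ whose orbit under $T$ never enters $\mathcal C\cup(-\mathcal C)$ has Lebesgue measure zero.
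\end{lemma}

Our main result is expressed through the rate
\[
\kappa\doteq\max\Big\{\frac{|\tau-1|}{\tau+1},\ \frac{|\tau-3|}{\tau+3}\Big\}\in[2-\sqrt3,\,1).
\]

\begin{theorem}\label{thm:main}
For every $\tau>0$ there are constants $C_1,C_2,C_3$ with the following property. Suppose that the data are full and $m\ge C_1n\log n$, or trimmed and $m\ge C_1n$. Let $\eps$ be as in Lemma~\ref{lem:H}, and put $\bar\kappa\doteq\kappa+C_2\eps$. Then $\bar\kappa\le(1+\kappa)/2$ and $C_\star\sqrt\eps\le1/2$. With probability at least $1-C/n$ over the measurements, the BCD iterates~\eqref{eq:T} satisfy
\begin{equation}\label{eq:main}
\min_\pm\|w_t\pm x\|\le\bar\kappa^{\,t-t_0}\qquad\text{for all }t\ge t_0
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(i)] for every $w_0\neq 0$ with $\chi\doteq|\cos\theta(w_0)|\ge C_\star\sqrt\eps$, where $t_0=C\big(1+\log(1/\chi)+\big|\log\|w_0\|\big|\big)$;
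\item[(ii)] for almost every $w_0\in\R^n$, with a finite $t_0$;
\item[(iii)] for all but a fraction $C/n$ of the sphere $\|w_0\|=r$, where $0<r\le n^{-C_3}$ and $t_0=C\log(1/r)$.
\end{enumerate}
On the same event, $\|w_t-x\|\le C\bar\kappa^{\,t}\|w_0-x\|$ for all $t$ whenever $\|w_0-x\|\le1/2$. For trimmed data, these conclusions hold for all unit $x$ simultaneously, with probability at least $1-Ce^{-n}$.
\end{theorem}

The factor per sweep is $\bar\kappa^2$, and $\kappa^2=7-4\sqrt3$ at $\tau=\sqrt3$. The formula for the expected loss in~\cite{BS} equals $2\E f$, so their smallest penalty corresponds to $\tau=27/8$, where $\kappa^2<0.3$. Case (iii) uses the observation of~\cite{SS}, also used in~\cite{KJW}, that a small starting point makes the first iterations behave like a power method.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the events of Lemmas~\ref{lem:unif} and~\ref{lem:H}. The constant $C_1$ is chosen last, so that $\eps$ is as small as needed.

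\emph{Local phase.} Apply Lemma~\ref{lem:stab}(b) with $P=I$ and $p=q=x$. Then $\xi=0$. The eigenvalues of $\Mb(x)$ are $1$ and $3$, so $\|J(x,x)\|=\kappa$. Since $\kappa\ge2-\sqrt3$, for $\|h\|\le1$ we obtain
\[
\|T(x+h)-x\|\le(\kappa+C_2\eps+C\|h\|)\,\|h\|.
\]
Choose a constant $r_*>0$ such that the factor is at most $(2+\kappa)/3$ for $\|h\|\le r_*$. If $\|w_0-x\|\le r_*$, the errors decay geometrically, and hence
\begin{equation}\label{eq:local}
\|w_t-x\|\le\bar\kappa^{\,t}\|w_0-x\|\prod_{s<t}(1+C\|w_s-x\|)\le C\bar\kappa^{\,t}\|w_0-x\|.
\end{equation}

\emph{Case (i).} Since $T$ is odd, assume $w_0\in\mathcal C$. Fix a small constant $\eta>0$ and let $\sqrt\eps\le c\eta$. By~\eqref{eq:angle}, $\tan\theta(w_t)\le\eta$ for all $t\ge t_1$, where $1\le t_1\le C\log(2/(\eta\chi))$. Put $\ell_t=\log\ip{w_t}x$. The second bound in~\eqref{eq:angle} and the boundedness of $T$ give
\[
|\ell_{t_1}|\le C\big(t_1+\log(1/\chi)+\big|\log\|w_0\|\big|\big).
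\]
For $t\ge t_1$, equation~\eqref{eq:radial} reads $\ell_{t+1}=\phi(\ell_t)+O(\eta)$, where
\[
\phi(\ell)=\ell+\log\frac{3+\tau}{3e^{2\ell}+\tau},\qquad\phi(0)=0,\qquad\phi'(\ell)=\frac{\tau-3e^{2\ell}}{\tau+3e^{2\ell}} .
\]
We have $|\phi'|\le1$ everywhere and $|\phi'|\le1-c$ on $[-1,1]$. Therefore
\[
|\ell_{t+1}|\le|\ell_t|-c\min\{|\ell_t|,1\}+C\eta,
\]
with $c,C$ independent of $\eta$. If $2C\eta/c\le1$, then $|\ell_t|$ drops by at least $C\eta$ per step until it is at most $2C\eta/c$. At that time $\|w_t-x\|=O(\eta)$, which is at most $r_*$ for a suitable constant $\eta$. Now~\eqref{eq:local} gives (i), with limit $+x$. The assertion for $\|w_0-x\|\le1/2$ follows from this, from~\eqref{eq:local}, and from the boundedness of $T$.

\emph{Case (ii).} Combine (i) with Lemma~\ref{lem:null}.

\emph{Case (iii).} Let $A=I+M(x)/\tau$ and $b=1+4/\tau\ge\|A\|$. Then $\|T(w)\|\le b\|w\|$ and $T(w)=Aw-\tau^{-1}M(w)T(w)$. By Lemma~\ref{lem:unif}(d),
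\[
\|w_t-A^tw_0\|\le\sum_{s<t}b^{t-1-s}\,Cn\,b^{3s+1}r^3\le Cn\,b^{3t}r^3 .
\]
The top eigenvalue of $M(x)$ is at least $3-\eps$, and the others lie in $[0,1+\eps]$. A top unit eigenvector $v$ satisfies $\ip vx^2\ge1-\eps$. Outside a fraction $C/n$ of the sphere, $|\ip v{w_0}|\ge rn^{-3/2}$. At a suitable time $t=\lceil C\log n\rceil$, the vector $A^tw_0$ then has norm at least $r$ and makes an angle at most $1/10$ with $v$ or $-v$. For large $C_3$ the displayed error is at most $r/10$. Thus $|\cos\theta(w_t)|\ge1/2$ and $r/2\le\|w_t\|\le C$, and (i) applies to $w_t$.
\end{proof}

Neither the rate nor the order of the sample size can be improved.

\begin{proposition}\label{prop:sharp}
Suppose that $\|w_t-x\|\le Kq^t\|w_0-x\|$ for all $t$ and all $w_0$ in some neighborhood of $x$, where $K$ may depend on the data. Then $q\ge\|T'(x)\|$. Under $H(\eps)$, $\|T'(x)\|=\kappa+O(\eps)$. For full data with $n\le m=o(n\log n)$, $\inf_{\tau>0}\|T'(x)\|\to1$ in probability.
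\end{proposition}

\begin{proof}
Differentiating~\eqref{eq:T} gives the symmetric matrix $T'(x)=(M(x)+\tau)^{-1}(\tau-M(x))$. Letting $w_0\to x$ yields $\|T'(x)\|^t\le Kq^t$ for all $t$, which is the first claim. The second follows from $\|E(x)\|\le\eps$.

For the third, let $j$ maximize $y_j$. This index is independent of the vectors $\Pi a_k$. With probability tending to one, the extreme eigenvalues $\mu_\pm$ of $M(x)$ satisfy
\[
\mu_-\le\frac1m\sum_ky_k^4\le4,\qquad\mu_+\ge\frac{y_j^2\|\Pi a_j\|^2}m\ge\frac{n\log m}{2m}\to\infty .
\]
Use the eigenvalue $\mu_+$ if $\tau\le\sqrt{\mu_+}$, and $\mu_-$ otherwise. In both cases $1\ge\|T'(x)\|\ge1-8/\sqrt{\mu_+}$.
\end{proof}

\section{Random initialization at the scale of the signal}

A random unit vector has $\chi\approx n^{-1/2}$, far below the threshold in case (i). To bound the time it needs to reach $\pm\mathcal C$, we use leave-one-out sequences~\cite{MWCC} and the randomness of the signs of $a_k^Tx$. These two ideas were combined in~\cite{CCFM}. Lemma~\ref{lem:stab} allows us to apply them only to BCD \emph{constrained to $x^\perp$}, which has no strongly expanding direction. No incoherence bound is needed for the true iterates.

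In this section the data are full. For $0\ne p_0\perp x$, define $p_t\perp x$ by
\begin{equation}\label{eq:ref}
\Pi(M(p_t)+\tau)p_{t+1}=\Pi(M(x)+\tau)p_t .
\end{equation}
Put $r_t=\|p_t\|>0$ and $\gamma_t=(1+\tau)/(3r_t^2+\tau)$. Let $\bar\mu=1+1/(1+\tau)$ and $\bar t=\lceil\log n/\log\bar\mu\rceil$. The next lemma describes this reference trajectory.

\begin{lemma}\label{lem:ref}
Let $n\ge C$ and $m\ge Cn\log^2n\log\log n$, and fix $p_0\perp x$ with $0<r_0\le2$. For some $\eps\le1/\log n$, the following holds with probability at least $1-C/n$. Condition $H(\eps)$ is satisfied, the vectors $p_0,\dots,p_{\bar t}$ are regular with norm at most $R$, and for $t<\bar t$:
\begin{enumerate}
\item[(a)] $r_{t+1}=(1+O(\eps))\gamma_tr_t$;
\item[(b)] $J(p_t,p_{t+1})=\gamma_t(\mu_txx^T+Q_t)+O(\eps)$, where $Q_t=\Pi Q_t\Pi$, $\|Q_t\|\le1$ and $1+\frac2{1+\tau}\le\mu_t\le7$;
\item[(c)] $\displaystyle\sigma_t^2\doteq\frac1{m^2}\sum_ky_k^2(a_k^Tp_t)^2\big(y_k^2-a_k^Tp_t\,a_k^Tp_{t+1}\big)^2\le\frac{Cr_t^2}{n\log n}$.
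\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:random}
Fix $\tau>0$, and let $n\ge3$ and $m\ge Cn\log^2n\log\log n$. For any fixed $w_0$ with $0<\|w_0\|\le2$ and $\chi=|\cos\theta(w_0)|>0$, the bound~\eqref{eq:main} holds with $t_0=C\big(\log n+\big|\log\|w_0\|\big|\big)$, with probability at least
\[
1-\frac Cn-\frac C{n\chi^2\log n}.
\]
If $w_0\sim N(0,I/n)$ is independent of the data, it holds with $t_0=C\log n$, with probability at least $1-C/\sqrt{\log n}$.
\end{theorem}

\begin{proof}
Fix a small constant $\eta>0$. We may assume that $n$ is large and $\chi\ge1/n$, since otherwise the probability bound is vacuous. For large $n$, the threshold in Theorem~\ref{thm:main}(i) is below $\eta/3$, and the $\eps$ of Lemma~\ref{lem:ref} is below $\eta^2$. So we may also assume $\chi<\eta/3$ and, by oddness, $\ip{w_0}x>0$. Take $p_0=\Pi w_0$, so that $r_0\ge\|w_0\|/2$.

By~\eqref{eq:ref}, the defect $\xi_t=(M(x)+\tau)p_t-(M(p_t)+\tau)p_{t+1}$ is parallel to $x$, and
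\[
\ip x{\xi_t}=\frac1m\sum_k\operatorname{sign}(a_k^Tx)\,y_k\,(a_k^Tp_t)\big(y_k^2-a_k^Tp_t\,a_k^Tp_{t+1}\big).
\]
The vectors $p_t$ and the numbers $a_k^Tp_t$ are functions of $(y_k,\Pi a_k)_{k\le m}$. Given these variables, the signs are independent and uniform, so $\ip x{\xi_t}$ has conditional mean zero and variance $\sigma_t^2$. Apply Chebyshev's inequality conditionally, on the event that (c) holds, and sum over $t$. Except with probability $C/n+C/(\eta^2n\chi^2\log n)$, the conclusions of Lemma~\ref{lem:ref} hold and
\begin{equation}\label{eq:defect}
\|\xi_t\|\le\eta\chi\bar\mu^tr_t\qquad(t<\bar t).
\end{equation}

Put $A_t=\ip x{w_t}/r_t$ and $B_t=\|\Pi w_t-p_t\|/r_t$. We claim that
\begin{equation}\label{eq:cone}
A_t\ge\chi\bar\mu^t\quad\text{and}\quad B_t\le A_t
\end{equation}
for $t\le\bar t$, up to and including the first time that $A_t>\eta$. This is clear for $t=0$. Suppose it holds at some $t<\bar t$ with $A_t\le\eta$. Apply Lemma~\ref{lem:stab} with $P=I$ and $(p,q,w,z)=(p_t,p_{t+1},w_t,w_{t+1})$. Here $\|h\|\le2A_tr_t\le2\eta R\le 1$, and~\eqref{eq:defect} gives $\delta\le C\eta A_tr_t$. Since $c\le\gamma_t\le C$, Lemma~\ref{lem:ref}(b) yields
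\[
\ip xe=(\mu_t+O(\eta))\,\gamma_tr_tA_t,\qquad\|e\|^2\le(\mu_t^2+1+C\eta)(\gamma_tr_tA_t)^2 .
\]
Subtracting gives $\|\Pi e\|\le(1+C\eta)\gamma_tr_tA_t$. We divide by $r_{t+1}$ and use Lemma~\ref{lem:ref}(a). For small $\eta$,
\[
A_{t+1}\ge(\mu_t-C\eta)A_t\ge\bar\mu A_t\ge(1+C\eta)A_t\ge B_{t+1},
\]
which proves~\eqref{eq:cone}.

Since $\chi\bar\mu^{\bar t}\ge1$, there is a first $t\le\bar t$ with $A_t>\eta$. At that time $\cos\theta(w_t)\ge A_t/(1+2A_t)\ge\eta/3$ and $\eta c^tr_0\le\|w_t\|\le C$. Theorem~\ref{thm:main}(i), applied to $w_t$, proves the first assertion.

For Gaussian $w_0$, we have $1/2\le\|w_0\|\le2$ except with probability $Ce^{-cn}$, and $\sqrt n\,\chi$ has a density bounded by an absolute constant. The second assertion follows from $\int_0^\infty\min\{1,C/(s^2\log n)\}\,ds=O(1/\sqrt{\log n})$.
\end{proof}

\section{Restoring the dual variable}

We now return to~\eqref{eq:admm}. We use the Lyapunov function of convex ADMM theory~\cite{Boyd},
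\[
V_j\doteq\|w^{(j)}-x\|^2+\|\lambda^{(j)}\|^2/\rho^2 .
\]

\begin{theorem}\label{thm:admm}
Fix $\tau\ge2$, that is, $\rho\ge\|x\|^2$. Under the sampling assumptions of Theorem~\ref{thm:main}, with $C_1$ large enough, the following holds with the same probability. For every starting point with $V_0\le1/9$, the sequence $V_j$ is nonincreasing, and
\[
\sum_{j\ge0}\|w^{(j)}-x\|^2\le CV_0,\qquad\tfrac14\|z^{(j+1)}-x\|^2\le V_j\le(1-c)^{\,j-C\sqrt n}\,V_0 .
\]
\end{theorem}

\begin{proof}
Consider one iteration $(w,\lambda)\mapsto(z,w',\lambda')$ with $V\le1/9$. Write $h=w-x$, $e=z-x$, $h'=w'-x$, $d=\lambda/\rho$ and $d'=\lambda'/\rho=d+e-h'$. The optimality conditions are
\[
G_1\doteq M(w)e+M(x,w)h=\tau(h-e-d),\qquad G_2\doteq M(z)h'+M(x,z)e=\tau d' .
\]
Since $V'=\|d+e\|^2-2\ip{d'}{h'}$, they imply
\begin{equation}\label{eq:lyap}
\Delta\doteq V-V'=\|h-e\|^2+\tfrac2\tau\big(\ip{G_1}e+\ip{G_2}{h'}\big).
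\end{equation}
Completing the square in each summand gives $\ip{G_1}e\ge-\frac14h^TM(x)h\ge-V$. Testing the first condition with $e$ then gives $\|e\|^2\le\sqrt{2V}\|e\|+V/2$. Hence $\|e\|\le2\sqrt V$ and $1/3\le\|z\|\le5/3$.

Let $[p,q]$ denote the variable $a^Tp\,a^Tq$ in Gaussian $L^2$. Its norm lies between $\|p\|\|q\|$ and $\sqrt3\|p\|\|q\|$. Replacing $M$ by $\Mb$ in the two inner products of~\eqref{eq:lyap} gives, respectively,
\begin{align*}
\|[w,e]\|^2+\ip{[w,e]}{[x,h-e]}+\ip{[w,e]}{[x,e]}&\ge-\tfrac34\|h-e\|^2+(1-\sqrt3\|h\|)\,\|[x,e]\|^2,\\
\|[z,h']\|^2+\ip{[z,h']}{[x,e]}&\ge\tfrac14\|[z,h']\|^2-\tfrac13\|[x,e]\|^2 .
\end{align*}
Here $1-\sqrt3\|h\|\ge2/5$. By Lemma~\ref{lem:cs}, the terms omitted in this replacement satisfy
\begin{multline*}
D(w,e,w,e)+D(w,e,x,h)+D(z,h',z,h')+D(z,h',x,e)\\
\ge\tfrac12S(z,h')-C\eps\big(\|h\|^2+\|e\|^2+\|h'\|^2\big).
\end{multline*}
Since $1-\frac3{2\tau}\ge\frac14$ and $\eps$ is small, \eqref{eq:lyap} yields
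\[
\Delta\ge c\big(\|h\|^2+\|e\|^2+\|h'\|^2+S(z,h')\big).
\]
By induction $V_j$ is nonincreasing, and summing over $j$ gives the first bound.

It remains to control $d'$. By the Cauchy--Schwarz inequality,
\[
\|G_2\|^2\le2\|M(z)\|\big(h'^TM(z)h'+e^TM(x)e\big)\le C\|M(z)\|\,\Delta .
\]
Lemma~\ref{lem:unif}(d) gives $\|M(z)\|\le2\|M(x)\|+2\|M(e)\|\le C(1+n\Delta)$. Hence $V=\Delta+\|h'\|^2+\|d'\|^2\le C\Delta(1+n\Delta)$, so that $\Delta\ge c\min\{V,\sqrt{V/n}\}$. While $V\ge1/n$, each iteration lowers $\sqrt V$ by at least $c/(2\sqrt n)$. This lasts at most $C\sqrt n$ iterations, and afterwards $V'\le(1-c)V$.
\end{proof}

\section{Conclusion and future work}

BCD recovers the signal from finitely many Gaussian measurements, for any fixed penalty and from almost every starting point. Its exact local rate is dimension-free when $m\gtrsim n\log n$ and degenerates below that order, unless the largest measurements are dropped. The same one-sided estimates give fast convergence from a Gaussian start and local linear convergence of ADMM.

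Three questions are not settled here. The sample size in Theorem~\ref{thm:random} exceeds $n\log n$ by a factor $\log n\log\log n$, which may be an artifact of the proof. The ADMM guarantee is local, and its linear phase may begin only after $O(\sqrt n)$ iterations. Finally, we have treated only real, noiseless measurements.

\section{Appendix: Proofs of lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cs}]
Applied to $(p,q,su,v)$, inequality~\eqref{eq:LI} says that
\[
S(p,q)+2sD(p,q,u,v)+s^2S(u,v)\ge0\qquad\text{for all }s\in\R .
\]
This gives the first two claims, and in particular $E(p)\succeq-\eps\|p\|^2I$. The bounds for one regular vector follow from the definition. Finally, $|u^TE(p,q)v|=|D(p,u,q,v)|\le\sqrt{S(p,u)S(q,v)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unif}]
Put $\vartheta=n/m$. The unit ball and the unit sphere have $\vartheta$-nets of size at most $(3/\vartheta)^n\le e^{2nL}$.

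(a) The norm of an $N\times n$ standard Gaussian matrix exceeds $\sqrt N+\sqrt n+s$ with probability at most $e^{-s^2/2}$. Take $N=n$, $s=2\sqrt{nL}$, and a union bound over the $\binom mn\le e^{nL}$ index sets. If $\Omega(p)$ contained $n$ indices, they would violate the resulting bound. Taking $N=m$ and $s=2\sqrt m$, we may also assume
\begin{equation}\label{eq:cov}
\frac1m\sum_{k=1}^ma_ka_k^T\preceq16I .
\end{equation}

(b) By rescaling, assume $\|p\|^2\|q\|^2+\|u\|^2\|v\|^2=1$, with all four vectors in the unit ball. Let $Z_k=a_k^Tp\,a_k^Tq+a_k^Tu\,a_k^Tv$ and $X_k=\min\{Z_k^2,\vartheta^{-1/2}\}$. Then $\E X_k^2\le\E Z_k^4\le C$ and $\E X_k\ge\E Z_k^2-C\sqrt\vartheta$. For nonnegative variables, the inequality $e^{-s}\le1-s+s^2/2$ and Chernoff's method give
\[
\mathbb P\Big(\frac1m\sum_kX_k\le\E X_1-s\Big)\le\exp\Big(-\frac{ms^2}{2\E X_1^2}\Big).
\]
With $s=C\sqrt\beta$, this allows a union bound over all quadruples of net points. The map $Z\mapsto\min\{Z^2,\vartheta^{-1/2}\}$ is $2\vartheta^{-1/4}$-Lipschitz. By~\eqref{eq:cov} and Cauchy--Schwarz, passing to the nearest net points therefore changes the sample mean and the expectation by $O(\vartheta^{3/4})$. Deleting $n$ terms lowers the sample mean by at most $\sqrt\vartheta$. All these errors are $O(\sqrt\beta)$.

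(c) For unit $p$, let $W(p)=\frac1m\sum_k\min\{(a_k^Tp)^2,16L\}\,a_ka_k^T$. This matrix dominates the left side of (c), and $\E W(p)\preceq\Mb(p)$. For unit $q$, the variable $X=\min\{(a^Tp)^2,16L\}(a^Tq)^2$ satisfies
\[
\E X^j\le(16L)^{j-2}\,\E(a^Tp)^4(a^Tq)^{2j}\le j!\,C^jL^{j-2}\qquad(j\ge2).
\]
By Bernstein's inequality, its sample mean deviates by $s$ with probability at most $2\exp(-cm\min\{s^2,s/L\})$. Using a $1/4$-net for $q$, we get $\|W(p')-\E W(p')\|\le C(\sqrt\beta+\beta L)$ for all $p'$ in the $\vartheta$-net, except with probability $Ce^{-n}$.

Now let $\|p-p'\|\le\vartheta$. The weights in $W(p)$ and $W(p')$ differ by at most $32L\vartheta$ outside $\Omega(p-p')$, and by at most $16L$ on it. So~\eqref{eq:cov} and (a) give $\|W(p)-W(p')\|\le C\beta L$. Also $\|\Mb(p)-\Mb(p')\|\le4\vartheta$. Since $\beta L\le C\sqrt\beta$, (c) follows.

(d) By (a), the indices in $\Omega(p)$ contribute at most $16\beta\max_k(a_k^Tp)^2$ to the norm of $M(p)$. Combine this with (c). For the last claim, use $\|a_k\|^2\le16nL$ and $\beta L\le C$.
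\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
By Lemma~\ref{lem:unif}(b), only the regularity of $x$ remains. Trimming removes all of $\Omega(x)$, so that case follows from Lemma~\ref{lem:unif}(c).

For full data the estimate is standard (compare~\cite{CLS}). Write $a_k=s_kx+b_k$ with $b_k=\Pi a_k$, and let $v=\frac1m\sum_ks_k^3b_k$. Then
\[
M(x)=\Big(\frac1m\sum_ks_k^4\Big)xx^T+xv^T+vx^T+\frac1m\sum_ks_k^2b_kb_k^T .
\]
By Chebyshev's inequality and the Gaussian tail bound, with probability at least $1-C/n$ the sample means of $s_k^2,s_k^4,s_k^6$ are within $\sqrt{n/m}$ of $1,3,15$, and $\max_ks_k^2\le9\log m$. Condition on such $s_k$. Then $v$ is Gaussian with covariance at most $16I/m$, so $\|v\|\le C\sqrt{n/m}$ except with probability $e^{-n}$. Bernstein's inequality for weighted chi-squared sums and a $1/4$-net give
\[
\Big\|\frac1m\sum_ks_k^2(b_kb_k^T-\Pi)\Big\|\le C\Big(\sqrt{\frac nm}+\frac{n\log m}m\Big)
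\]
except with probability $Ce^{-n}$. Together these bound $\|E(x)\|$ as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:angle}]
Let $w\ne0$, $z=T(w)$ and $\theta=\theta(w)$. Put
\[
r=\|w\|,\quad u=\frac wr,\quad\mu=\frac{r^2}{r^2+\tau},\quad\zeta=\frac{r^2+\tau}r\,z,\quad b=1+\tau-2\mu\ip u\zeta .
\]
Write $\zeta=\zeta_1x+\zeta_\perp$ with $\zeta_\perp\perp x$. Equation~\eqref{eq:T} becomes
\begin{equation}\label{eq:zeta}
\zeta+\mu E(u)\zeta=bu+2(\cos\theta)\,x+E(x)u .
\end{equation}
Testing with $\zeta$ gives $(1-\eps)\|\zeta\|^2+\mu S(u,\zeta)\le(4+\tau)\|\zeta\|$. So $\|\zeta\|$, $\mu S(u,\zeta)$ and $|b|$ are at most $C$, and $\|z\|\le Cr/(r^2+\tau)\le C$.

Since $x$ is regular, $S(u,x)\le2\eps$. Hence $\mu|x^TE(u)\zeta|=\mu|D(u,x,u,\zeta)|\le C\sqrt\eps$, and
\[
\zeta_\perp^TE(u)\zeta\ge S(u,\zeta_\perp)-\eps\|\zeta_\perp\|^2-|\zeta_1|\sqrt{2\eps S(u,\zeta_\perp)}\ge-C\eps .
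\]
Testing~\eqref{eq:zeta} with $x$ and with $\zeta_\perp$ now gives
\begin{equation}\label{eq:two}
\zeta_1=(b+2)\cos\theta+O(\sqrt\eps),\qquad\|\zeta_\perp\|^2\le b\ip u{\zeta_\perp}+C\eps .
\end{equation}
In particular, $\|\zeta_\perp\|\le|b|\sin\theta+C\sqrt\eps$.

We next bound $b$ from below. If $b\le-1/2$, then~\eqref{eq:two} gives $\ip u{\zeta_\perp}\le C\eps$, so
\[
1+\tau-b=2\mu\big(\zeta_1\cos\theta+\ip u{\zeta_\perp}\big)\le2\max\{b+2,0\}+C\sqrt\eps .
\]
The left side exceeds $1$, which forces $b+2>0$. It follows that $3b\ge\tau-3-C\sqrt\eps$. In every case, therefore, $b\ge-1+\min\{1/2,\tau/4\}$. As $|b|\le C$, we get $b+2\ge1$ and $|b|\le(1-2c_0)(b+2)$ for a constant $c_0\in(0,1/2)$.

Choose $C_\star$ so large that~\eqref{eq:two} gives $\zeta_1\ge(1-c_0)(b+2)\cos\theta$ on $\mathcal C$. This implies the second bound in~\eqref{eq:angle}. It also gives
\[
\tan\theta(z)\le(1-c_0)\tan\theta+C\sqrt\eps/\cos\theta .
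\]
Since $1/\cos\theta\le1+\tan\theta$, the first bound follows. For small $\eps$ it implies $\tan\theta(z)\le\max\{\tan\theta,1\}$, so $z\in\mathcal C$.

Finally, suppose $\tan\theta,\sqrt\eps\le\eta$. Then $\ip u\zeta=\zeta_1+O(\eta)$, and~\eqref{eq:two} gives $(1+2\mu)\zeta_1=3+\tau+O(\eta)$. Thus $\ip zx=r(3+\tau+O(\eta))/(3r^2+\tau)$. Substituting $r=(1+O(\eta))\alpha$ proves~\eqref{eq:radial}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Since $(M(w)-M(p))q=(M(w,q)+M(p,q))h$, we have
\begin{equation}\label{eq:diff}
P\big[(M(w)+\tau)e+M(w,q)h\big]=P\big(M(x)+\tau-M(p,q)\big)h+\xi .
\end{equation}

(a) Test with $e$. Completing the square in each summand gives
\[
e^TM(w)e+e^TM(w,q)h\ge-\tfrac14h^TM(q)h .
\]
Also $\|M(p,q)\|^2\le\|M(p)\|\|M(q)\|\le C\|M(q)\|$. Hence
\[
\tau\|e\|^2\le\tfrac14\|M(q)\|\|h\|^2+\big(C(1+\|M(q)\|^{1/2})\|h\|+\|\xi\|\big)\|e\|,
\]
which implies (a).

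(b) Put $\nu=\|h\|+\|\xi\|$. As $q$ is regular, (a) gives $\|e\|\le C\nu$. Note that $\eps\nu$ and $\|h\|\nu$ are at most $\delta$, and that $\delta\le2\nu$ and $\nu\le\|h\|+\delta$. Let $A=\Mb(p)+\tau$, $J=J(p,q)$ and $G=E(w)e+E(w,q)h$. The matrices $E(x)$ and $E(p,q)$ are $O(\eps)$, while $\Mb(w)-\Mb(p)$ and $\Mb(h,q)$ are $O(\|h\|)$. So~\eqref{eq:diff} becomes
\begin{equation}\label{eq:lin}
P\big[A(e-Jh)+G\big]=O(\delta).
\end{equation}
Write $\Sigma=S(w,e)$. By Lemma~\ref{lem:cs}, for any regular unit vector $u$,
\begin{align*}
\ip Ge&=D(w,e,w,e)+D(w,e,q,h)\ge\Sigma-C\nu\sqrt{\eps\Sigma}-C\eps\nu^2,\\
|\ip Gu|&=|D(w,u,w,e)+D(w,u,q,h)|\le C\sqrt{\eps\Sigma}+C\eps\nu .
\end{align*}
Let $N=\|p\|^2+\tau$ and $\hat p=p/\|p\|$. Then $NA^{-1}=I-s\hat p\hat p^T$ for some $s\in[0,1]$. The vector $v=NA^{-1}e$ lies in the range of $P$. Since $\hat p$ is regular, the last two bounds give $\ip Gv\ge\Sigma/2-C\eps\nu^2$. Testing~\eqref{eq:lin} with $v$ yields
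\[
N\|e\|^2+\Sigma/2\le N\ip{Jh}e+C\nu\delta .
\]
Using $2\ip{Jh}e\le\|Jh\|^2+\|e\|^2$ proves (b). The same display gives $\Sigma\le C\nu^2$.

(c) Test~\eqref{eq:lin} with $A^{-1}x$. This is a bounded linear combination of the regular unit vectors $x$ and $\hat p$. Hence $|\ip x{e-Jh}|\le C(\delta+\sqrt\eps\,\nu)\le C(\delta+\sqrt\eps\,\|h\|)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:null}]
We use the following case of~\cite[Theorem 2.9]{ABS}. Let $g$ be a polynomial, and let $(u_j)$ be a bounded sequence such that, for some $a,b>0$,
\[
g(u_{j+1})\le g(u_j)-a\|u_{j+1}-u_j\|^2,\qquad\|\nabla g(u_{j+1})\|\le b\|u_{j+1}-u_j\|.
\]
Then $u_j$ converges to a critical point of $g$.

The sequence $u_j=(w_{2j-1},w_{2j})$ is bounded by Lemma~\ref{lem:angle}. The first condition holds because $g$ is $\rho$-strongly convex in each block. The second follows from block optimality, since $\nabla g$ is Lipschitz on bounded sets. So $u_j\to(z,w)$, with $z=T(w)$ and $w=T(z)$.

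Suppose the orbit avoids $\pm\mathcal C$. Then $\ip zx$ and $\ip wx$ are $O(\sqrt\eps)$. Testing the two fixed-point equations gives
\[
z^TM(w)z+\tau\|z\|^2=z^T(M(x)+\tau)w=w^TM(z)w+\tau\|w\|^2 .
\]
As $z^TM(w)z=w^TM(z)w$, we have $\|z\|=\|w\|\doteq r$. With $\sigma=\ip zw\le r^2$, the first equality and $H(\eps)$ give $r^4+2\sigma^2\le\sigma+C\eps$. Hence $r^4\le1/8+C\eps\le1/4$. The second derivative of $g$ at $(z,w)$ in the direction $(x,x)$ is
\[
\tfrac12(z+w)^TM(x)(z+w)+z^TM(x)w-x^TM(x)x\le3r^2-3+C\eps<0 .
\]
Write $\nabla^2g(z,w)=\left(\begin{smallmatrix}A_1&B\\B^T&A_2\end{smallmatrix}\right)$, where $A_1,A_2\succ0$. The map $F=T\circ T$ fixes $w$, and $F'(w)=A_2^{-1}B^TA_1^{-1}B$. This matrix is self-adjoint and positive semidefinite in the inner product defined by $A_2$. Its top eigenvalue exceeds $1$, because the Schur complement $A_2-B^TA_1^{-1}B$ is not positive semidefinite.

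Let $U$ be the top eigenspace, and measure norms and orthogonality in the $A_2$ inner product. On a small closed ball $\mathcal N$ around $w$, the map $F-F'(w)$ has an arbitrarily small Lipschitz constant. Suppose the difference $d$ of two points of $\mathcal N$ satisfies $\|d_{U^\perp}\|\le\|d_U\|$. By the spectral gap, the difference of their images satisfies the same inequality, and its $U$-component is larger by a fixed factor greater than $1$. Consequently, the closed set $Z$ of points whose $F$-orbit stays in $\mathcal N$ meets each translate of $U$ at most once. By Fubini's theorem, $Z$ is null.

Countably many of the interiors of these balls cover all such limit points $w$. The exceptional set is therefore contained in a countable union of sets $F^{-j}(Z)$. Finally, $T$ is real analytic and $T'(0)=I+M(x)/\tau$ is invertible, so $\det T'\ne0$ almost everywhere. By the inverse function theorem, preimages of null sets under $T$ are null.
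\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ref}]
Put
\[
\Lambda=\sqrt{\log m},\qquad\eps_1=\sqrt\beta+\beta\Lambda^2,\qquad\omega=\Lambda/\sqrt{nL},\qquad\eps=K\eps_1,
\]
where $K=K(\tau)\ge1$ is fixed below. No other constant in the proof depends on $K$. From $\Lambda^2\le L+\log n$ we get $\omega^2\le(1+\log n)/n$ and $\eps_1\le C\sqrt\beta+\beta\log n$. Once $K$ is fixed, we enlarge the constants in the assumptions on $n$ and $m$. This makes $\sqrt\beta\log n$, and hence $(\eps+\omega)\log n$, smaller than any prescribed constant.

Let $p_t^{(k)}$ be the sequence~\eqref{eq:ref} computed from the same $p_0$ without the $k$th measurement. It is independent of $a_k$. With probability at least $1-C/n$, the conclusions of Lemma~\ref{lem:unif} hold and
\[
y_k\le3\Lambda,\qquad|a_k^Tp_t^{(k)}|\le3\Lambda\|p_t^{(k)}\|\qquad(k\le m,\ t\le\bar t).
\]
We work on this event. For large $K$, Lemma~\ref{lem:unif}(b,d) gives $H(\eps)$, both for full data and with any one measurement removed. Removing a measurement preserves regularity. Since $\|a_k\|\le4\sqrt{nL}$,
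\begin{equation}\label{eq:inc}
|a_k^Tp_t|\le3\Lambda\|p_t^{(k)}\|+4\Lambda\,\|p_t^{(k)}-p_t\|/\omega .
\end{equation}

Let $d_t=\max_k\|p_t^{(k)}-p_t\|/r_t$. We prove by induction that $r_t\le R$ and $d_t\le\omega$ for $t\le\bar t$. This holds at $t=0$. Assume it holds up to some $t<\bar t$, and write $p=p_t$, $q=p_{t+1}$, $r=r_t$ and $\gamma=\gamma_t\in[c,C]$.

\emph{Step 1: the reference step.} By~\eqref{eq:inc}, $\max_k|a_k^Tp|\le10\Lambda r$, so $p$ is regular for large $K$. Testing~\eqref{eq:ref} with $q$ gives $\|q\|\le Cr$, and likewise $\|p_{t+1}^{(k)}\|\le Cr$. Equation~\eqref{eq:ref} now reads $(\Mb(p)+\tau)q=(1+\tau)p+O(\eps r)$. Therefore
\[
q=\gamma p+O(\eps r).
\]
This proves (a). Since $\gamma r\le(1+\tau)/(2\sqrt{3\tau})$, it also gives $r_{t+1}\le R$. Next, $J(p,q)=J(p,\gamma p)+O(\eps)$, and
\[
J(p,\gamma p)=\big(r^2+\tau+2pp^T\big)^{-1}\big(\gamma(r^2+\tau)+2xx^T-4\gamma pp^T\big).
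\]
This matrix acts as $\gamma(\tau-3r^2)/(\tau+3r^2)$ on $p$, as $\gamma$ on $\{x,p\}^\perp$, and as $\gamma\mu_t$ on $x$, where
\[
\mu_t=1+\frac{2(3r^2+\tau)}{(1+\tau)(r^2+\tau)} .
\]
This proves (b).

\emph{Step 2: $q$ is regular.} Let $\psi=\max_k|a_k^Tq|/(\Lambda r)$. Apply Lemma~\ref{lem:stab} to the data without the $k$th measurement, with $P=\Pi$, $w=p_t^{(k)}$ and $z=p_{t+1}^{(k)}$. Here $\|h\|\le\omega r\le1$. By~\eqref{eq:ref}, only the removed term contributes to $\xi$, so
\[
\|\xi\|\le\frac{\|a_k\|}m\big|y_k^2\,a_k^Tp-(a_k^Tp)^2a_k^Tq\big|\le\frac{C\sqrt{nL}\,\Lambda^3(1+\psi)r}m\le C\eps_1(1+\psi)\,\omega r .
\]
Lemma~\ref{lem:unif}(d) gives $\|M(q)\|\le C(1+\eps_1\psi^2)$. Lemma~\ref{lem:stab}(a) then gives $\|e\|\le C(1+\sqrt{\eps_1}\,\psi)\,\omega r$. Inserting this in~\eqref{eq:inc} at time $t+1$ yields $\psi\le C+C\sqrt{\eps_1}\,\psi$, and hence $\psi\le C$. As $r_{t+1}\ge cr$, Lemma~\ref{lem:unif}(d) shows that $q$ is regular for large $K$. This is the last requirement on $K$.

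\emph{Step 3: closing the induction.} Lemma~\ref{lem:stab}(b) now applies, with $\delta\le C(\eps+\omega)\omega r$. Since $h\perp x$, Step 1 gives $\|J(p,q)h\|\le\gamma\|h\|+C\delta$. As $\gamma\ge c$, it follows that $\|e\|\le\gamma\|h\|+C\delta$. Dividing by $r_{t+1}=(1+O(\eps))\gamma r$, we obtain
\[
d_{t+1}\le d_t+C(\eps+\omega)\omega .
\]
Summing from $d_0=0$ gives $d_{t+1}\le C\bar t(\eps+\omega)\omega\le\omega$, which completes the induction.

\emph{Step 4: the variance.} Split the sum in (c) according to the set $\Omega(x)\cup\Omega(p)\cup\Omega(q)$. Outside it, $(y_k^2-a_k^Tp\,a_k^Tq)^2\le CL^2$, so those indices contribute at most $CL^2\,p^TM(x)p/m\le CL^2r^2/m$. Inside it, $y_k^2(y_k^2-a_k^Tp\,a_k^Tq)^2\le C\Lambda^6$, and the values $(a_k^Tp)^2$ sum to at most $48nLr^2$ by Lemma~\ref{lem:unif}(a). Using $\Lambda^6\le4(L^3+\log^3n)$, we conclude that
\[
\frac{n\sigma_t^2}{r^2}\le C\Big(\beta L+\frac{\beta^2\Lambda^6}L\Big)\le C\big(\sqrt\beta+\beta^2\log^3n\big)\le\frac C{\log n}.\qedhere
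\]
\end{proof}

\end{document}
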